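# Testing versus estimation in the conditional sampling model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adar, Fischer and Levi showed that the distance to any label-invariant property of distributions over $N$ elements can be estimated with $O(\log N\log\log N)$ conditional samples, and that some such properties need $\Omega(\log N)$ samples even to be tested. We determine which label-invariant properties need only a constant number of samples, and how much harder estimation can be than testing.

If a label-invariant property has an $\varepsilon$-test with $q$ conditional samples, then the distance to it can be estimated within $\pm2\varepsilon$ with $2^{O(q^2+1/\varepsilon)}$ conditional samples, regardless of $N$. This is tight: some properties require $2^{\Omega(q^2)}$ samples. The proof gives a combinatorial characterization. A label-invariant property is testable if and only if it is approximately preserved when its histograms are stretched between a bounded number of rigid windows.

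For label-invariant properties of two distributions, we show that testability does not imply estimability.

## 1 Introduction

A distribution testing algorithm must decide whether an unknown distribution $\mu$ over $\{1,\dots,N\}$ has a property or is far from having it. With ordinary samples, even uniformity costs $\Theta(\sqrt N)$ [Pan08]. The conditional sampling model [CFGM16, CRS15] lets the algorithm choose a set and draw from $\mu$ conditioned on it. Uniformity and several other properties then become testable at a cost that does not depend on $N$.

The most studied properties are *label-invariant*, meaning that they depend only on the multiset of probabilities. Adar, Fischer and Levi [AFL25] nearly settled their worst-case complexity, which lies between $\Omega(\log N)$ and $O(\log N\log\log N)$. The upper bound comes from a procedure that estimates the mass of an element with $O(\log\log N)$ samples.

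With the same procedure they showed that estimating the distance between two distributions costs about as much as testing their equality, and they pointed out that so small a gap is unusual. The gap is also small for uniformity and for identity to a known distribution [CRS15, Nar21]. This raises two questions.

1. Does a cheap test always imply a cheap distance estimator?
2. Which label-invariant properties can be tested with a constant number of conditional samples?

For dense graphs, the corresponding questions are answered by the theorems of Fischer and Newman [FN07] and of Alon, Fischer, Newman and Shapira [AFNS09]. We answer both for conditional sampling. Mass estimation cannot be used for this, because weighing even one element takes $\Omega(\log\log N)$ samples [AFL25].

### 1.1 Summary of our results

**Table of results.** The accuracy in the table is a small constant, and the lower bounds refer to the worst property in each class. The first row is from [AFL25].

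| Estimate the distance to | Lower bound | Upper bound |
|---|---|---|
| a label-invariant property | $\Omega(\log N)$ | $O(\log N\log\log N)$ |
| one with a $q$-sample test | $2^{\Omega(q^2)}$ | $2^{O(q^2)}$ |
| a label-invariant property of pairs with an $O(1)$-sample test | $\Omega(\sqrt{\log\log N})$ | |

**Testing implies estimation.** This is the core result. To our knowledge, no general bound independent of $N$ was known.

**Theorem 1.1** (Informal statement of Theorem 4.1). *An $\varepsilon$-test for a label-invariant property with $q$ conditional samples yields a $\pm2\varepsilon$ distance estimator with $2^{O(q^2+1/\varepsilon)}$ conditional samples.*

**Theorem 1.2** (Informal statement of Theorem 9.2). *For every small fixed $\varepsilon$, the loss $2^{\Theta(q^2)}$ is unavoidable.*

**A characterization.** Draw the histogram of $\mu$ on a logarithmic axis and mark a bounded number of windows of constant length. Some windows sit at *landmarks*, which depend only on the property, and these stay in place. The others may slide, carrying their contents and keeping their order. The mass between consecutive windows may be rearranged at will. We call the outcome a *stretch*.

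**Theorem 1.3** (Informal statement of Theorem 4.2). *A label-invariant property is testable with a constant number of conditional samples if and only if every member has a bounded set of windows for which all stretches stay close to the property.*

**Two distributions.** The small gap that [AFL25] found for equivalence does not extend to all properties of pairs.

**Theorem 1.4** (Informal statement of Theorem 9.3). *Some label-invariant property of pairs is $\varepsilon$-testable with $O(1/\varepsilon^2)$ conditional samples, while the cost of estimating the distance to it grows with $N$.*

### 1.2 Related work

Distance estimation was introduced in [PRR06]. For strings it does not follow from testing [FF06, BFLR20]. It does follow for dense graphs [FN07], with a doubly exponential loss by [GKS23], and for index-invariant properties in the Huge Object model [CFG+24]. We follow the general plan of these positive results: learn a coarse description of the input, and show that it determines the distance. Their descriptions come from regularity lemmas, which play no role here.

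With ordinary samples, Valiant [Val11] gave a canonical test for label-invariant properties under a continuity condition. The gap between testing and estimation in that model is at most quadratic, up to logarithmic factors [CFG+22]. Describing a distribution by the law of its log-mass is standard, and underlies the relative earthmover distance of [VV11].

In the conditional model, [CFGM16] introduced core adaptive testers and gave the first label-invariant property that is not testable with constantly many samples. Our normal form in Section 5.1 refines theirs. The distinction between condition sets that miss a group of elements and sets that represent it faithfully drives the lower bounds of [CFGM16, ACK18, CCK24, AFL25]. Those works analyze particular hard inputs, whereas we need a statement about every input. For a recent account of the model, see [Kam26].

Lemma 7.1 adapts the comparison of an element with a random set from [FJO+15] and, more closely, [AFL25]. Our separations use the idea of [FF06] that a light proof helps a test but not an estimator. The one for pairs also uses the idea behind the set-size protocol of [GS86].

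## 2 Overview

### 2.1 Technical overview

**The core result.** Place every element $x$ at position $\ln(1/\mu(x))$. A test learns about absolute positions through the sizes of its condition sets. After normalization, it has only $2^{O(q^2)}$ possible sizes for each outcome of its coins. The landmarks are placed around quantiles of these sizes.

Between landmarks, the test sees only the order of its samples and the distances between those that happen to be close. By the birthday bound, about $q^2$ rigid windows suffice to preserve this information. Repeated comparisons can reveal distances up to about $\log q$, which suggests that every window must be that long. We avoid this loss by showing that the test cannot tell which pairs are worth comparing repeatedly.

Next we show that if $\mu$ is close to a member $\nu$ of the property, then any stretch of $\mu$ with long enough windows is almost equally close to a stretch of $\nu$. It therefore suffices to learn some stretch of $\mu$. This requires measuring distances up to $O(q^2)$, that is, mass ratios up to $2^{O(q^2)}$.

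**The applications.** The estimator has a fixed simple form, so every testable property has a three-round test. The characterization also decides when identity up to relabeling is testable.

**The lower bounds.** A light "ladder" of intermediate masses can certify that two groups of elements are $\Omega(q^2)$ apart. The test sorts $q$ samples twice and checks that the two orders agree on the ladder. With the ladder erased, an estimator has to measure the distance itself.

### 2.2 Organization of the paper

Section 3 contains the definitions. Section 4 derives the main theorems from three lemmas, which are proved in Sections 5, 6 and 7. Section 8 gives applications, and Section 9 proves the lower bounds.

## 3 Preliminaries

### 3.1 Distribution access oracles and tasks

Let $\Omega=\{1,\dots,N\}$. Given $S\subseteq\Omega$, the *conditional sampling oracle* returns a sample from $\mu$ conditioned on $S$, or "err" if $\mu(S)=0$. This convention can simulate the other common one, which returns a uniform element of $S$.

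A *property* $\mathcal P$ is a non-empty set of distributions over $\Omega$, and $d(\mu,\mathcal P)=\inf_{\nu\in\mathcal P}d_{\rm TV}(\mu,\nu)$. For $0<\varepsilon<1$, an *$\varepsilon$-test* accepts if $\mu\in\mathcal P$ and rejects if $d(\mu,\mathcal P)>\varepsilon$. An *estimator* approximates $d(\mu,\mathcal P)$ additively. Both must succeed with probability $2/3$.

We count only samples, in the worst case, and algorithms may depend arbitrarily on $N$ and $\mathcal P$. A sequence $(\mathcal P_N)$ is *testable* (or *estimable*) if for every accuracy the number of samples is bounded independently of $N$.

For an algorithm $T$, let $\mathrm{acc}_T(\nu)$ be the probability that $T$ accepts a uniformly random relabeling of $\nu$. As in [AFL25], $\mathrm{CDF}_\mu(x)=\Pr_{y\sim\mu}[\mu(y)\le\mu(x)]$.

### 3.2 Paper-specific notations

All measures on $\mathbb R$ are finitely supported. We write $F_\sigma(t)=\sigma((-\infty,t])$, and $\mathrm{clip}_r$ denotes truncation to $[-r,r]$.

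**Definition 3.1** (Spectrum). The *position* of a weight $w$ is $\ln(1/w)$. The *spectrum* $\sigma_\mu$ is the law of the position of $\mu(x)$ for $x\sim\mu$. For a signed measure $\rho$ let
$$h_\rho(t)=\sum_{s\le t}\rho(s)e^{s-t},\qquad \|\rho\|=\frac12\int|h_\rho(t)|\,dt .$$
For a probability measure $\sigma$ on $\mathbb R$ let $d(\sigma,\mathcal P)=\inf_{\nu\in\mathcal P}\|\sigma-\sigma_\nu\|$.

**Definition 3.2** (Stretch). Let $\Lambda$ (the *landmarks*) and $Z$ (the *pins*) be finite subsets of $\mathbb R$. A probability measure $\sigma'$ is a *$(\Lambda,Z,r)$-stretch* of $\sigma$ if there is an increasing bijection $\varphi:\mathbb R\to\mathbb R$ that fixes every landmark and satisfies
$$\varphi(z+h)=\varphi(z)+h,\qquad F_{\sigma'}(\varphi(z)+h)=F_\sigma(z+h)$$
for all $z\in\Lambda\cup Z$ and $|h|\le r$.

**Definition 3.3** (Elasticity). $\mathcal P$ is *$(\Lambda,K,\varepsilon)$-elastic* if every $\nu\in\mathcal P$ has a set $Z$, with at most $K$ points in each component of $\mathbb R\setminus\Lambda$, such that every $(\Lambda,Z,1)$-stretch $\sigma'$ of $\sigma_\nu$ satisfies $d(\sigma',\mathcal P)\le\varepsilon$.

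### 3.3 Technical lemmas

For a probability measure $\sigma$, the function $h_\sigma$ is the density of $s+E$, where $s\sim\sigma$ and $E$ is an independent standard exponential. The norm is translation invariant and satisfies $\|\rho\|\le\frac12\sum_s|\rho(s)|$. For point masses, $\|\delta_s-\delta_t\|=1-e^{-|s-t|}\le|s-t|$.

**Lemma 3.4.** *$\|\sigma_\mu-\sigma_\nu\|=\min_\pi d_{\rm TV}(\mu,\pi\nu)$, where $\pi$ ranges over relabelings. Hence $d(\sigma_\mu,\mathcal P)=d(\mu,\mathcal P)$ for label-invariant $\mathcal P$.*

*Proof.* Let $n_\mu(p)=|\{x:\mu(x)\ge p\}|$. Then $h_{\sigma_\mu}(t)=e^{-t}n_\mu(e^{-t})$, so $2\|\sigma_\mu-\sigma_\nu\|=\int_0^\infty|n_\mu(p)-n_\nu(p)|\,dp$. Also $2d_{\rm TV}(\mu,\pi\nu)=\int_0^\infty|\{\mu\ge p\}\triangle\{\pi\nu\ge p\}|\,dp$. The second integrand is at least the first, with equality when both distributions are sorted in the same order. ∎

We use three standard facts.

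- **The DKW inequality** [Mas90]. Except with probability $2e^{-2k\delta^2}$, the empirical measure of $k$ independent real samples gives every interval its correct mass within $2\delta$.
- **Exponential clocks.** Give items at positions $t_i$ independent standard exponentials $E_i$. Then item $i$ minimizes $t_i+\ln E_i$ with probability proportional to $e^{-t_i}$. Sorting by these keys is the same as sampling without replacement. Also $\Pr[E_1/E_2\ge y]=1/(1+y)$.
- **Random sets.** If $A\subseteq\Omega$ is a uniformly random set of size $\alpha N$ and $w\ge0$, then $w(A)$ has mean $\alpha w(\Omega)$ and variance at most $\alpha\sum_x w(x)^2$.

## 4 Our algorithm

**Theorem 4.1.** *Let $\mathcal P$ be a label-invariant property that has an $\varepsilon$-test with $q$ conditional samples. Then $d(\mu,\mathcal P)$ can be estimated within $\pm2\varepsilon$ with $2^{O(q^2+1/\varepsilon)}$ conditional samples.*

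**Theorem 4.2.** *For a sequence $(\mathcal P_N)$ of label-invariant properties, the following are equivalent.*

1. *It is testable.*
2. *For every $\varepsilon>0$ there is $K$ such that each $\mathcal P_N$ is $(\Lambda,K,\varepsilon)$-elastic for some $\Lambda$ with $|\Lambda|\le K$.*
3. *It is estimable.*

Both theorems rest on three lemmas. The first, proved in Section 5, limits what any algorithm can see.

**Lemma 4.3** (Invariance). *Let $T$ draw $q\ge2$ conditional samples and let $0<\eta<1$. There is a set $\Lambda$ of size $2^{O(q^2)}\eta^{-O(1)}$ such that every distribution $\nu$ has a set $Z$ with the following properties.*

1. *Each component of $\mathbb R\setminus\Lambda$ contains $O(q^2)$ pins, and each pin is within $O(\log q)$ of the support of $\sigma_\nu$.*
2. *For every $(\Lambda,Z,1)$-stretch $\sigma'$ of $\sigma_\nu$ there is a distribution $\nu'$ over $\Omega$ with $\|\sigma_{\nu'}-\sigma'\|\le2\eta$ and $|\mathrm{acc}_T(\nu')-\mathrm{acc}_T(\nu)|\le1/10$.*

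The second, proved in Section 6, extends elasticity from the members of $\mathcal P$ to all inputs. Call a $(\Lambda,Y,R)$-stretch of $\sigma$ *$n$-fine* if every component of $\mathbb R\setminus(\Lambda\cup Y)$ has $\sigma$-mass at most $1/n$.

**Lemma 4.4** (Transfer). *Let $\mathcal P$ be $(\Lambda,K,\varepsilon)$-elastic, $R\ge\max\{2K,8\}$ and $n\ge2$. If $\sigma'$ is an $n$-fine $(\Lambda,Y,R)$-stretch of $\sigma$, then*
$$|d(\sigma',\mathcal P)-d(\sigma,\mathcal P)|\le\varepsilon+\frac8R+\frac{K(|\Lambda|+1)}n .$$

The third, proved in Section 7, is the only one that accesses the input.

**Lemma 4.5** (Learn-stretch). *Given $\Lambda$, an integer $n\ge2$, $R\ge1$ and $0<\eta<1$, Algorithm 2 draws $\mathrm{poly}(|\Lambda|,n,e^R,1/\eta)$ conditional samples and outputs a measure $\hat\sigma$. With probability at least $2/3$, there are a set $Y$ and an $n$-fine $(\Lambda,Y,R)$-stretch $\sigma'$ of $\sigma_\mu$ with $\|\hat\sigma-\sigma'\|\le\eta$.*

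> **Algorithm 1: Estimate-distance$(\Lambda,K,\varepsilon)$**
> 1. Let $R=2K+40/\varepsilon$ and $n=\lceil5(K+1)(|\Lambda|+1)/\varepsilon\rceil$.
> 2. Let $\hat\sigma\gets$ Learn-stretch$(\Lambda,n,R,\varepsilon/5)$.
> 3. Return $d(\hat\sigma,\mathcal P)$.

*Proof of Theorems 4.1 and 4.2.* Let $T$ be an $\varepsilon$-test, and apply Lemma 4.3 with $\eta=\varepsilon/20$. If $\nu\in\mathcal P$, then $\mathrm{acc}_T(\nu')\ge2/3-1/10>1/3$, so $d(\nu',\mathcal P)\le\varepsilon$. Thus $\mathcal P$ is $(\Lambda,O(q^2),1.1\varepsilon)$-elastic. This proves $1\Rightarrow2$.

If $\mathcal P$ is $(\Lambda,K,1.1\varepsilon)$-elastic, then by Lemmas 4.4 and 4.5, with probability $2/3$ the error of Algorithm 1 is at most $1.1\varepsilon+3\varepsilon/5<2\varepsilon$. Its cost is $\mathrm{poly}(|\Lambda|)\cdot2^{O(K+1/\varepsilon)}$. This proves $2\Rightarrow3$ and Theorem 4.1. The implication $3\Rightarrow1$ is immediate. ∎

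## 5 The invariance lemma

### 5.1 Tree algorithms

We first arrange that all condition sets come from a small fixed family.

**Definition 5.1** (Tree algorithm). A *tree algorithm* is a decision tree of depth $q$. Each internal node holds a list of earlier steps at which a new element was returned. It also holds a family of disjoint non-empty subsets of $\Omega$, called its *parts*.

The condition set of the node consists of the answers of the listed steps and all elements of the parts that have not been returned yet. The next node depends only on the type of the answer: err, a repetition of the answer of a given step, or a new element of a given part.

**Lemma 5.2.** *There is a distribution over tree algorithms, each with at most $M=2^{O(q^2)}$ parts in total, whose acceptance probability on a random relabeling of any $\nu$ is within $1/100$ of $\mathrm{acc}_T(\nu)$.*

*Proof.* Fix the coins of $T$ and let $L=100q^2$. We build the tree by feeding answers to $T$. Suppose that $T$ has been fed $j-1$ answers and has asked for $S_1,\dots,S_j$. The list of the current node consists of the steps that fed a new element lying in $S_j$. Group the other elements of $S_j$ by their membership in $S_1,\dots,S_{j-1}$. Groups of size at least $L$ are parts, and smaller groups are split into singleton parts.

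For each part, choose an independent uniform *representative*, and build the corresponding child by feeding it to $T$. Build the other children by feeding err or an earlier representative. A node has at most $2^qL+q$ children, which gives the bound on $M$.

Now run $T$ on a random relabeling of $\nu$, with one change. When the answer $y_j$ lies in a part with representative $y_j^*$, exchange the masses of $y_j$ and $y_j^*$ in the input and feed $y_j^*$ to $T$.

In a true run, the law of the input given the transcript is invariant under exchanging two elements of a part. Hence (new input, $y_j^*$, $y_j$) has the same law as (old input, $y_j$, $y_j^*$). By induction, the fed transcript and the current input have the joint law of a true run, and given both, the $y_j$ are independent and uniform in their parts.

Consider the event that $y_i\in\{y_j,y_j^*\}$ for some $i<j$. It can occur only if the $i$th part has at least $L$ elements, so its probability is at most $q^2/L=1/100$. Until it occurs, the exchanges are disjoint. The condition set of the tree on the original input then corresponds, under the exchanges, to $S_j$ without the elements $y_i\ne y_i^*$. A sample from $S_j$ that avoids these elements is a valid sample from the smaller set. So the two runs can be coupled to reach the same leaf unless the event occurs. ∎

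### 5.2 Landmarks and pins

Assume $M\ge q$. Let $m=16^k$ be the least power of $16$ that is at least $1000q^2$, and put
$$D=6k,\qquad H=10^4mM/\eta,\qquad W=\lceil30\ln H\rceil,\qquad\theta=H^{-2}.$$
Note that $D>2\ln m$ and $W>48k$.

A part $A$ has *density* $\alpha_A=|A|/N$ and *scale* $s_A=\ln(1/\alpha_A)$. Choose a set $\Lambda_0\subseteq[0,\ln N]$, containing $0$ and $\ln N$, such that each component of $\mathbb R\setminus\Lambda_0$ contains the scales of at most $H^{-6}$ parts, in expectation over the tree. Taking quantiles gives $|\Lambda_0|\le MH^6+2$.

The *cells* are the components of $\{t:\operatorname{dist}(t,\Lambda_0)>W\}$. The landmarks are
$$\Lambda=\{\lambda+i:\lambda\in\Lambda_0,\ i\in\mathbb Z,\ |i|\le W+2D\}.$$

Fix $\nu$ and let $\sigma=\sigma_\nu$. For each bounded cell $C$ of positive mass, let $Q_C$ be the quantile function of $\sigma$ conditioned on $C$. For $1\le i<m$, let
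$$z_i=Q_C(i/m),\qquad r_i=12(1+v_2(i)),$$
where $2^{v_2(i)}$ is the largest power of two dividing $i$. Put into $Z$ all points $z_i+h$ with $h\in\mathbb Z$ and $|h|\le r_i$. Each cell contributes at most $49m$ pins, and $r_i\le48k<W$. This proves the first item of Lemma 4.3.

Fix a $(\Lambda,Z,1)$-stretch $\sigma'$ with bijection $\varphi$. It agrees with $\sigma$ outside the cells, and it gives each cell the same mass. Let $Q'_C$ be its quantile functions. For $|h|\le r_i$, Definition 3.2 shows that $Q_C(u)\le z_i+h$ if and only if $Q'_C(u)\le\varphi(z_i)+h$. Therefore
$$\mathrm{clip}_r\big(Q_C(u)-z\big)=\mathrm{clip}_r\big(Q'_C(u)-\varphi(z)\big)\qquad(0<u<1)\tag{1}$$
for $(z,r)=(z_i,r_i)$. The same holds for an endpoint $z$ of $C$, with $r=2D$ and $\varphi(z)=z$.

### 5.3 Realizing the stretch

An algorithm can sample from a very light tail by choosing sets that miss all heavier elements, so we leave the tail as it is. Call a cell $C$ *active* if $\sigma(C)>0$ and $\sigma((\inf C,\infty))\ge\eta$. The other cells have total mass less than $\eta$. If no cell is active, take $\nu'=\nu$.

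Otherwise, let $C^*$ be the rightmost active cell and $t^*=\sup C^*$. Negative positions have no mass, and positions beyond $\ln N+W$ have mass at most $e^{-W}$. So all active cells lie in $[W,\ln N-W]$.

Cut the active cells along the grid $\theta\mathbb Z$ into *bins*, and let $\ell_G$ be the left end of the bin $G$. For every $x$,
$$\sum_{G:\ \ell_G\ge x}e^{-\ell_G}\le3e^{-x}/\theta.\tag{2}$$

Let $X_{\rm old}$ be the set of elements whose position lies in an active cell, so that $|X_{\rm old}|\le e^{t^*}$. Let $X_{\rm new}$ consist of the $\lfloor e^{t^*}\rfloor$ lightest elements. Each of these has mass at most $2/N$, so the two sets are disjoint. Also $\nu(X_{\rm new})\le e^{-W}$. Call all other elements *fixed*.

Define $\nu'$ as follows. Fixed elements keep their weight. For each bin $G$, assign the weight $e^{-\ell_G}$ to $\lfloor\sigma'(G)e^{\ell_G}\rfloor$ unused elements of $X_{\rm new}$. All remaining elements get weight zero.

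By (2), the total weight lies between $1-4e^{-W}/\theta$ and $1$. After normalization,
$$\|\sigma_{\nu'}-\sigma'\|\le\eta+\theta+O(e^{-W}/\theta)\le2\eta .$$
Conditional samples are not affected by normalization, so we keep the unnormalized weights.

From now on $(w,\tau)$ is either $(\nu,\sigma)$ or $(\nu',\sigma')$. The *mobile* elements of a bin $G$ are those with position in $G$ in the first case, and those assigned to $G$ in the second. Let $w_G(A)$ be their total weight in $A$.

### 5.4 The ideal runs

Draw the tree, and apply a uniformly random permutation to its parts instead of to the input.

A cell is *hit* if its component of $\mathbb R\setminus\Lambda_0$ contains the scale of some part. An active cell that is not hit is *clean*. Every scale is at distance at least $W$ from every clean cell. Let $\mathcal C(A)$ be the set of clean cells to the right of $s_A$. When $C^*$ is clean, a part is *wide* if its scale is to the left of $C^*$, and *narrow* otherwise.

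**Lemma 5.3.** *With probability at least $0.99$, the cell $C^*$ is clean and the following hold for every part $A$ and both choices of $(w,\tau)$. Here $\alpha=\alpha_A$.*

- *(a) If $A$ is narrow, all its elements are fixed.*
- *(b) $A$ contains no mobile element of a clean cell to the left of $s_A$.*
- *(c) The sum of $|w_G(A)-\alpha\tau(G)|$ over the bins of $\mathcal C(A)$, plus the weight of all other non-fixed elements of $A$, is at most $\alpha H^{-3}$.*
- *(d) The fixed elements of $A$ weigh at most $\alpha H^2$ in total. If $A$ is wide, those of weight at most $\alpha e^{-W}$ weigh at least $\alpha(3\eta/4-\sigma(C^*))$ in total.*

*Proof.* A cell is hit with probability at most $H^{-6}$. So except with probability $2/H$, the cell $C^*$ is clean and the hit cells have total mass at most $H^{-5}$. Fix such a tree. Each part is a uniformly random set of its size.

Each of (a) and (b) excludes at most $2e^{-W}/\alpha$ elements, so each fails with probability at most $2e^{-W}$.

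The bins in (c) have $e^{-\ell_G}\le\alpha e^{-W}$. By the variance bound, Cauchy–Schwarz and (2), the expectation of the sum is at most
$$\sum_G\Big(\sqrt{\alpha\tau(G)e^{-\ell_G}}+\alpha e^{-\ell_G}\Big)\le\alpha\sqrt{3e^{-W}/\theta}+3\alpha e^{-W}/\theta .$$
The other non-fixed elements of positive weight that (b) does not exclude are mobile elements of hit cells or, for $w=\nu$, elements of $X_{\rm new}$. Their expected weight in $A$ is at most $\alpha(H^{-5}+e^{-W})$. The total expectation is at most $2\alpha H^{-5}$, and Markov's inequality applies.

The first claim in (d) is also Markov's inequality. For the second, the fixed elements to the right of $C^*$ have total mass at least $\eta-\sigma(C^*)-e^{-W}$. Each weighs at most $\alpha e^{-W}$, so their weight in $A$ has variance at most $\alpha^2e^{-W}$. Chebyshev's inequality gives the claim.

Altogether each part fails with probability at most $6H^{-2}$, and there are at most $M$ parts. ∎

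Fix a tree and a permutation as in Lemma 5.3. Let $u_1,\dots,u_q$ be independent and uniform in $(0,1)$. The *ideal $\tau$-run* walks down the tree. At step $j$ it picks one of the following items with probability proportional to its weight, or answers err if the total weight is zero:

- a listed earlier answer, with its recorded weight;
- a fixed element $y$ of a part of the node that has not been returned yet, with weight $\nu(y)$;
- a token $(A,C)$, for a part $A$ of the node and $C\in\mathcal C(A)$, with weight $\alpha_A\sigma(C)$.

A token produces a new *virtual* element of the part $A$. Its position is $Q_C(u_j)$ in the $\sigma$-run and $Q'_C(u_j)$ in the $\sigma'$-run. The items of the last two kinds form the *pool*.

At most $q$ elements have been returned at any time. So by (d), a wide part contributes at least $\alpha_A/H$ to the pool, and every part contributes at most $2\alpha_AH^2$.

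**Lemma 5.4.** *The real run on $w$ and the ideal $\tau$-run can be coupled to reach the same leaf, except with probability $2qH^{-2}$.*

*Proof.* Match a new mobile answer from part $A$ and a bin $G$ of $\mathcal C(A)$ with a virtual answer from $A$ whose position lies in $G$. Match fixed answers and repetitions with themselves. Suppose that the runs have matched so far, and compare the weights of the possible outcomes.

The weights of a repetition agree up to a factor $e^{\pm\theta}$. Narrow parts contribute identical weights, by (a). For a wide part, (b) and (c) bound the total difference by $\alpha_A(H^{-3}+qe^{-W})$, where the second term accounts for mobile elements already returned.

The two weight vectors thus differ in $\ell_1$ by at most $2H^{-2}$ times the total ideal weight. So the next answers can be matched except with probability $2H^{-2}$. ∎

### 5.5 Coupling the ideal runs

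**Lemma 5.5.** *The two ideal runs can be coupled to reach the same leaf, except with probability $0.02$.*

*Proof.* At step $j$, give the answer of step $a$ an exponential clock $E_{j,a}$, and give the whole pool one clock $E_{j,0}$. The *winner* minimizes position plus log-clock. If the pool wins, a further independent variable picks an item from it. The two runs share all these variables and all the $u_j$. Until their winners differ, they have the same pool.

The position of the pool lies outside every clean cell $C$. Indeed, if some part of the node has its scale to the left of $C$, then that part is wide, and the pool weighs at least $e^{W-\inf C}/H$. Otherwise the pool weighs at most $2MH^2e^{-W-\sup C}$.

**Safe pairs.** Call two competitors *safe* if their signed distance is the same in both runs, or if it has the same sign and absolute value at least $D$ in both.

Apply (1) at the endpoints of a cell. It shows that a virtual element either has the same position in both runs, or is at distance at least $2D$ from the ends of its cell in both. So an unsafe pair consists of two virtual elements of the same cell $C$.

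Let their quantiles be $u<v$, and let their distances in the two runs be $\Delta\ne\Delta'$. If $u\le i/m\le v$, then (1) forces $\Delta,\Delta'\ge r_i$. When $2^l\le m(v-u)<2^{l+1}$ with $l\ge0$, there is such an $i$ with $v_2(i)\ge l$. Hence
$$e^{\min\{\Delta,\Delta'\}}\ge\psi(v-u),\qquad\text{where }\psi(x)=(1+mx)^4/16.\tag{3}$$
This also holds trivially when $m(v-u)<1$.

Divide $(0,1)$ into *blocks* of length $g=m^{-3/4}=2^k/m$. The *anchors* of $C$ are its endpoints and the points $z_i$ for which $i/m$ separates two blocks. Every anchor satisfies (1) with $r=2D$. Call $u$ *loose* in $C$ if $Q_C(u)$ is at distance more than $D$ from all anchors.

By (1), a pair is safe if its members lie in different blocks, or if one of them is within $D$ of an anchor. Thus the members of an unsafe pair are both loose and lie in one block.

**Three likely events.** For distinct steps $a,b$, let $C_{ab}$ be the cell of the virtual element created at step $\min\{a,b\}$ of the $\sigma$-run. We ignore the pair if there is no such element. Note that $C_{ab}$ does not depend on $u_a$ or $u_b$.

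Let $S_{ab}$ be the set of points that are loose in $C_{ab}$ and whose block lies strictly between two blocks: that of $u_a$, and that of the least $u_c>u_a$ with $c\ne a,b$. If there is no such $u_c$, only the first restriction applies. Let $f_{ab}$ be the length of $S_{ab}$. It does not depend on $u_b$. Consider the following events.

- $\mathcal E_1$: all clocks lie in $[1/m,m]$.
- $\mathcal E_2$: no block contains three of the $u_j$.
- $\mathcal E_3$: whenever $u_a$ is loose in $C_{ab}$ and $x=u_b-u_a\in(0,g)$, we have $f_{ab}\ge1/(q(1+mx)^2)$.

The first two fail with probability at most $2q^2/m$ and $q^3g^2$, respectively.

For the third, fix everything except $u_a$ and $u_b$. The other $u_c$ cut $(0,1)$ into at most $q$ intervals. The length of the loose points between $u_a$ and the right end of its interval is at most $f_{ab}+2g$. Therefore
$$\Pr[u_a\text{ is loose and }f_{ab}<y]\le q(y+2g).$$
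Integrating over $x$ and summing over the pairs gives
$$\Pr[\neg\mathcal E_3]\le q^2\int_0^g\big((1+mx)^{-2}+2qg\big)\,dx\le q^2/m+2q^3g^2 .$$

**Divergence requires an alarm.** Order the virtual elements by cell and then by quantile. Let $\mathrm{Top}_{jab}$ be the event that the elements created at steps $a$ and $b$ are the first and second virtual elements in the $j$th query of the $\sigma$-run. For each $j$, these events are disjoint.

An *alarm* $(j,a,b)$ occurs if $\mathrm{Top}_{jab}$ holds, the pair is unsafe, and $E_{j,a}/E_{j,b}\ge\psi(u_b-u_a)$.

Assume $\mathcal E_1$ and $\mathcal E_2$. Since $D>2\ln m$, clocks cannot overcome a distance of $D$. So the members of a safe pair finish in the same order in both runs. At the first step with different winners, the two winners therefore form an unsafe pair $a,b$, say with $u_a<u_b$.

No third virtual element lies in their block. An earlier virtual element in the query would be separated from them by an anchor, and would beat both in the $\sigma$-run. Hence $\mathrm{Top}_{jab}$ holds. Since $b$ beats $a$ in one of the runs, (3) shows that an alarm occurs.

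**Alarms are unlikely.** Assume all three events, and let $(j,a,b)$ be the first alarm. We claim that replacing $u_b$ by any $v\in S_{ab}$ changes no winner of the $\sigma$-run before step $j$.

Both the old and the new position of $b$ are more than $D$ away from every competitor other than $a$, and they are on the same side of it. So only the comparison between $a$ and $b$ can change. After the replacement, $a$ always beats $b$.

Consider a step $i<j$ whose query contains both. If $\mathrm{Top}_{iab}$ held, then there was no alarm, so by (3) $a$ beat $b$ before the replacement too. Otherwise an earlier virtual element beats both of them in both versions. This proves the claim.

The replacement also preserves the order of the virtual elements. So the following event $\mathcal B$ occurs: $\mathrm{Top}_{jab}$ holds for every value of $u_b$ in $S_{ab}$. Neither $\mathcal B$ nor $f_{ab}$ depends on $u_b$ or on the clocks of step $j$, and
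$$\mathbb E[\mathbf 1_{\mathcal B}f_{ab}]\le\Pr[\mathrm{Top}_{jab}].$$

Now integrate over $x=u_b-u_a$ and the clocks of step $j$. By $\mathcal E_3$, only values of $x$ with $1\le q(1+mx)^2f_{ab}$ contribute. The probability that the three events hold and $(j,a,b)$ is the first alarm is therefore at most
$$\mathbb E\left[\mathbf 1_{\mathcal B}\int_0^g\frac{q(1+mx)^2f_{ab}}{\psi(x)}\,dx\right]\le\frac{16q}{m}\Pr[\mathrm{Top}_{jab}].$$
The sum over $a$, $b$ and $j$ is at most $16q^2/m$. In total, the runs diverge with probability at most $19q^2/m+3(q^2/m)^{3/2}<0.02$. ∎

*Proof of Lemma 4.3.* Section 5.2 proves the first item, and Section 5.3 bounds $\|\sigma_{\nu'}-\sigma'\|$. By Lemmas 5.2 to 5.5,
$$|\mathrm{acc}_T(\nu)-\mathrm{acc}_T(\nu')|\le0.02+0.01+4qH^{-2}+0.02<1/10.\qquad∎$$

## 6 Transferring distances

For non-negative measures, define the *overlap* $\mathrm{ov}(\sigma,\tau)=\int\min\{h_\sigma,h_\tau\}$. For probability measures it equals $1-\|\sigma-\tau\|$. It is invariant under a common translation, and it is superadditive in the pair $(\sigma,\tau)$. It is at most the smaller of the two total masses, with equality for proportional measures.

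*Proof of Lemma 4.4.* Let $\varphi$ be the bijection of the stretch. Its inverse shows that $\sigma$ is an $n$-fine $(\Lambda,\varphi(Y),R)$-stretch of $\sigma'$. So it suffices to bound $d(\sigma',\mathcal P)$ from above. Fix $\nu\in\mathcal P$ with its pins $Z$, and let $\tau=\sigma_\nu$. We construct a stretch of $\tau$ that follows $\sigma'$.

Call the components of $\mathbb R\setminus(\Lambda\cup Y)$ *gaps*. On a gap of length at most $2R$, the map $\varphi$ is a translation that carries $\sigma$ to $\sigma'$. Call the other gaps *long*. Their images are also longer than $2R$.

Let $U$ consist of the points within $1$ of $Z$ or within $R/2$ of $\Lambda\cup Y$. It covers a length of at most $R+2K\le2R$ of any gap. So there is an increasing piecewise linear bijection $\chi$ that agrees with $\varphi$ on $\Lambda\cup Y$ and has slope $1$ on $U$ and on the gaps that are not long. The image of $\tau$ under $\chi$ is a $(\Lambda,Z,1)$-stretch of $\tau$.

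Take $u\in[R/4,R/2]$, to be chosen later, and cut every long gap at distance $u$ from each finite end. The cuts divide $\mathbb R$ into *zones* of the form $(a,b]$. Call the middle parts of the long gaps *inner* zones.

Every zone $I$ satisfies $\sigma'(\chi(I))=\sigma(I)$. On a zone that is not inner, $\chi$ is a translation that carries $\sigma$ to $\sigma'$. Call an inner zone *blocked* if it contains a point within $1$ of $Z$. At most $K(|\Lambda|+1)$ zones are blocked, and each has $\sigma$-mass at most $1/n$.

For each unblocked inner zone $I$ with $\sigma(I)>0$, replace the image of $\tau$ on $\chi(I)$ by the multiple of $\sigma'|_{\chi(I)}$ that has the same mass. The result $\tau'$ is still a $(\Lambda,Z,1)$-stretch of $\tau$, so $d(\tau',\mathcal P)\le\varepsilon$. Only blocked zones can lose overlap, and hence
$$\mathrm{ov}(\sigma',\tau')\ge\sum_I\mathrm{ov}(\sigma|_I,\tau|_I)-\frac{K(|\Lambda|+1)}n .$$

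On a zone $I=(a,b]$ we have $h_\sigma=h_{\sigma|_I}+h_{\sigma|_{(-\infty,a]}}$. The integrals of the second term over the zones add up to the probability $\ell_\sigma$ that $s$ and $s+E$ lie in different zones, where $s\sim\sigma$ and $E$ is exponential. The same holds for $\tau$. Therefore
$$\mathrm{ov}(\sigma,\tau)\le\sum_I\mathrm{ov}(\sigma|_I,\tau|_I)+\ell_\sigma+\ell_\tau .$$

For uniform $u$, each cut is uniform in an interval of length $R/4$, and these intervals are disjoint. So the expected number of cuts in $[s,s+E]$ is at most $4/R$, and some $u$ gives $\ell_\sigma+\ell_\tau\le8/R$. For this $u$,
$$d(\sigma',\mathcal P)\le\|\sigma'-\tau'\|+\varepsilon\le\|\sigma-\tau\|+\varepsilon+\frac8R+\frac{K(|\Lambda|+1)}n .$$
Taking the infimum over $\nu$ completes the proof. ∎

## 7 Learning a stretch

### 7.1 Comparing an element with a landmark

The estimator of [AFL25] spends $O(\log\log N)$ samples searching for the density of a random set. A landmark supplies this density, so no search is needed.

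**Lemma 7.1** (Compare-to-mass). *Given $x\in\Omega$, $p>0$ and $0<\gamma<1/2$, a procedure with $\mathrm{poly}(1/\gamma)$ conditional samples achieves the following with probability $1-\gamma$. It outputs either "low" or a number within $\gamma$ of $\mu(x)/(\mu(x)+p)$, and it does not output "low" if $\mathrm{CDF}_\mu(x)\ge\gamma$.*

*Proof.* Let $a=\mu(x)$, $B=32/\gamma^4$ and $\alpha=Bp$. If $\alpha>1$, estimate $a$ within $\gamma p$ from unconditional samples. Otherwise draw a set $A\subseteq\Omega\setminus\{x\}$ that contains each element independently with probability $\alpha$.

Say that $x$ *beats* $y$ if a sample from $\{x,y\}$ equals $x$. Let $w$ be the probability that $x$ beats $y\sim\mu$. Then $w\ge\mathrm{CDF}_\mu(x)/2$. For $y$ drawn from $A\cup\{x\}$, let $P_0$ be the probability that $y=x$, and let $P_1$ be the probability that $y\ne x$ and $x$ beats $y$.

Estimate $w$, $P_0$ and $P_1$ within a sufficiently high power of $\gamma$, with total failure probability $\gamma/2$. If $\hat w<\gamma/4$, output "low". Otherwise $w\ge\gamma/8$, and in particular $a>0$.

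If $\hat P_0<\gamma^2/(16B)$, output $0$. Except with probability $\gamma/4$, we have $\mu(A)\le4Bp/\gamma$. Then $P_0=a/(a+\mu(A))<\gamma^2/(8B)$ implies $a<\gamma p$, so this output is correct.

In the remaining case, let $\xi=p/a$ and $\tilde\xi=(P_1/P_0+\alpha)/(Bw)$. The ratio
$$\frac{P_1}{P_0}=\sum_{y\in A}\frac{\mu(y)}{a+\mu(y)}$$
is a sum of independent terms in $[0,1]$, with mean $\alpha(w-a)/a$. So $\tilde\xi$ has mean $\xi$ and variance at most $\xi/(Bw)$. By Chebyshev's inequality, except with probability $\gamma/4$,
$$\left|\frac1{1+\tilde\xi}-\frac1{1+\xi}\right|\le\frac{2\sqrt\xi}{(1+\xi)\sqrt{\gamma Bw}}\le\frac\gamma2 .$$
Output $1/(1+\tilde\xi)$, computed from the estimates. All denominators are at least $\gamma^{O(1)}$, so this adds an error of at most $\gamma/2$. ∎

### 7.2 The learning procedure

Let $\mathrm{lgs}(s)=1/(1+e^s)$. An element at position $t$ beats a different element at position $t'$ with probability $\mathrm{lgs}(t-t')$.

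> **Algorithm 2: Learn-stretch$(\Lambda,n,R,\eta)$**
> 1. Let $L=|\Lambda|+2n$ and $\delta=\eta/(9RL)$. Let $k$ be the least multiple of $2n$ above $2/\delta^2$, and let $\gamma=\min\{\delta e^{-4R}/8,\ 1/(100(k+L)^2)\}$.
> 2. Draw $x_1,\dots,x_k\sim\mu$. Denote their unknown positions by $t_1,\dots,t_k$.
> 3. Estimate every $\mathrm{lgs}(t_a-t_b)$ by sampling from $\{x_a,x_b\}$ (it is $1/2$ if $x_a=x_b$). Estimate every $\mathrm{lgs}(t_a-\lambda)$, for $\lambda\in\Lambda$, by Lemma 7.1. Use accuracy and failure probability $\gamma$.
> 4. Find reals $\hat t_1,\dots,\hat t_k$ that reproduce all these estimates within $\gamma$, and return their empirical measure. If this is impossible, return any measure.

*Proof of Lemma 4.5.* The bound on the number of samples is clear. Let $\sigma=\sigma_\mu$. With probability above $0.9$, all estimates are correct numbers, and the empirical measure $\bar\sigma$ of the $t_a$ is within $2\delta$ of $\sigma$ on every interval. Assume this.

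The true positions are feasible in Step 4. Set $\hat\lambda=\lambda$ for landmarks. On $[-4R,4R]$ we have $|\mathrm{lgs}'|\ge e^{-4R}/4$. So any two points $s,t$ among the samples and landmarks satisfy
$$|\mathrm{clip}_{4R}(\hat s-\hat t)-\mathrm{clip}_{4R}(s-t)|\le\delta.\tag{4}$$

Let $Y$ consist of every $(k/2n)$th sample position in sorted order. Each component of $\mathbb R\setminus Y$ has $\sigma$-mass at most $1/(2n)+2\delta\le1/n$.

Split $\Lambda\cup Y$ into clusters wherever consecutive points are more than $3R$ apart. To a cluster with extremes $y^-$ and $y^+$, attach the interval $J=(y^--R,\,y^++R]$. Let $d_J=\hat y-y$ for one point $y$ of the cluster, chosen to be a landmark if possible.

Chaining (4) shows that every cluster point and every sample in $J$ is displaced by $d_J\pm L\delta$. Consecutive clusters, shifted by their $d_J$, remain at least $3R-(2L+1)\delta>2R$ apart. So there is an increasing bijection $\varphi$ that translates each $J$ by $d_J$, and it fixes $\Lambda$. By (4) again, if $t_a$ lies in an interval $I$ complementary to the intervals $J$, then $\hat t_a$ is within $(L+2)\delta$ of a point of $\varphi(I)$.

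Move each $\hat t_a$ to such a point, or to $\varphi(t_a)$ if $t_a$ lies in some $J$. This changes $\hat\sigma$ by at most $(L+2)\delta$ in norm. Next, correct the mass of each $\varphi(I)$ to $\sigma(I)$, at a total cost of at most $(L+1)\delta$. Finally, replace the translate of $\bar\sigma|_J$ by the translate of $\sigma|_J$ for each $J$. The result is an $n$-fine $(\Lambda,Y,R)$-stretch of $\sigma$.

To bound the last change, let $\rho=(\sigma-\bar\sigma)|_J$. Then
$$h_\rho(t)=\int_0^\infty e^{-v}\rho([t-v,t])\,dv .$$
This vanishes before $J$, is at most $2\delta$ in absolute value on $J$, and decays exponentially after $J$. Thus $\|\rho\|\le\delta(|J|+1)$. These bounds sum to at most $4RL\delta$, so the total change is at most $9RL\delta=\eta$. ∎

## 8 Applications

**Corollary 8.1.** *Every testable label-invariant property is testable and estimable with a constant number of samples in three rounds. Every condition set is either $\Omega$ or contains an earlier sample. In particular, testability does not depend on whether sets of mass zero return err or a uniform element.*

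*Proof.* Algorithm 2 first draws unconditional samples. It then samples from pairs and from the sets $A\cup\{x\}$, and finally from pairs again. ∎

Identity to any known distribution is testable [CRS15]. Once relabeling is allowed, the answer depends on the distribution.

**Corollary 8.2.** *Being a relabeling of $\nu_N$ is testable if and only if, for every $\varepsilon>0$, a bounded number of unit intervals carry $1-\varepsilon$ of the mass of $\sigma_{\nu_N}$.*

*Proof.* If such intervals exist, take their midpoints as landmarks and use no pins. Every stretch is then within $\varepsilon$ of $\sigma=\sigma_{\nu_N}$, and Theorem 4.2 applies.

Conversely, take $\Lambda$ and $Z$ from Theorem 4.2. In each interval complementary to the windows, move all the mass to one point. This gives a stretch $\sigma'$ that is supported on a bounded number of unit intervals, and $\|\sigma-\sigma'\|\le\varepsilon$.

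The norm is the total variation distance between the two measures after adding an exponential variable, which exceeds $\ln(1/\varepsilon)$ with probability $\varepsilon$. Hence $\sigma$ has mass at least $1-3\varepsilon$ within $2\ln(1/\varepsilon)$ of the support of $\sigma'$. ∎

## 9 Lower bounds

### 9.1 From experiments to properties

Consider an experiment that draws $q$ conditional samples from a distribution $\rho$ over $N-1$ elements. Suppose that its acceptance probability $p(\rho)$ is invariant under relabeling. Its *associated property* is
$$\mathcal P=\{(1-y)\delta_z+y\rho:\ z\in\Omega,\ \rho\text{ is a distribution over }\Omega\setminus\{z\},\ 0\le y\le p(\rho)/4\}.$$
Write $\mu[\rho]=\frac78\delta_z+\frac18\rho$.

**Lemma 9.1.**

- *(a) For every $\varepsilon$, $\mathcal P$ has an $\varepsilon$-test with $O(q/\varepsilon^2)$ samples.*
- *(b) If some $\rho'$ within $1/125$ of $\rho$ has $p(\rho')\ge1/2$, then $d(\mu[\rho],\mathcal P)\le10^{-3}$.*
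- *(c) If every $\rho'$ within $1/10$ of $\rho$ has $p(\rho')\le1/3$, then $d(\mu[\rho],\mathcal P)\ge10^{-2}$.*

*Proof.* (a) By DKW, $O(1/\varepsilon^2)$ samples estimate all masses within $\varepsilon/16$, with probability $0.9$. Let $z$ be the most frequent element and let $1-\hat y$ be its frequency. Accept if $\hat y\le\varepsilon/2$. Otherwise, reject if $\hat y>1/3$.

In the remaining case $z$ is the heaviest element. Estimate $p(\rho)$ within $\varepsilon/4$, with probability $0.9$, by running the experiment on $\Omega\setminus\{z\}$. Accept if and only if $\hat y\le\hat p/4+\varepsilon/4$. When the estimates are correct, members of $\mathcal P$ are accepted. An accepted input enters $\mathcal P$ after moving a mass of at most $\varepsilon$ to $z$, proportionally from the other elements.

(b) The distribution $\mu[\rho']$ belongs to $\mathcal P$.

(c) A member within $1/100$ of $\mu[\rho]$ has the same $z$ and has $y\ge1/8-1/100$, so $p(\rho')>1/3$. Its conditional distribution $\rho'$ is within $8/100$ of $\rho$, a contradiction. ∎

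### 9.2 Tight lower bound for estimation

**Theorem 9.2.** *For every sufficiently large $n$, and every $N$ that is sufficiently large in terms of $n$, there is a label-invariant property with the following features. It has an $\varepsilon$-test with $O(n/\varepsilon^2)$ samples for every $\varepsilon$. Estimating the distance to it within $10^{-3}$ requires $2^{\Omega(n^2)}$ samples.*

*Proof.* Let $\zeta=10^{-3}$. The experiment draws $n$ samples from $\rho$ and rejects if two are equal. It then orders them by repeatedly sampling from those not yet chosen, and does so a second time, independently. It accepts if the two orders have the same element in every place between $(1/2-\zeta)n$ and $(1/2+\zeta)n$. We call these the *middle places*. The experiment uses $3n$ samples. Let $\mathcal P$ be its associated property.

Let $\rho_{a,\Delta}$ spread half its mass evenly over $2^a$ elements, and half evenly over $2^{a+\Delta}$ other elements. We always take $a\ge n$.

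**A long distance can be certified.** Let $\Delta_1=n^4$. Remove mass $2\zeta$ from each half of $\rho_{a,\Delta_1}$. Divide it equally among $n^3-1$ new uniform levels, where the $i$th level has $2^{a+in}$ elements. Element masses in different levels then differ by a factor $2^{\Omega(n)}$.

With probability $1-o(1)$, the samples are distinct, no two lie in the same new level, both orders are sorted by level, and the middle places contain only samples from new levels. The experiment then accepts. By Lemma 9.1(b), $d(\mu[\rho_{a,\Delta_1}],\mathcal P)\le10^{-3}$.

**A short distance cannot.** Let $\Delta_0=\lfloor cn^2\rfloor$ for a small constant $c$, and let $\rho'$ be within $1/10$ of $\rho=\rho_{a,\Delta_0}$. The elements with $\rho'(x)/\rho(x)\notin[1/10,10]$ have $\rho'$-mass at most $1/9+1/90$. So $\sigma_{\rho'}$ gives mass at least $0.87$ to an interval $J$ of length $\Delta_0+5$.

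Generate the two orders by independent sets of keys $t_i+\ln E_i$. Treat repeated samples as distinct, which can only increase the acceptance probability. Let $I$ be the interval between the $(1/2\pm\zeta/2)$-quantiles of a key. Since $\Pr[|\ln E|\le3]\ge0.95$, every point of $I$ is within $3$ of $J$. With probability $1-o(1)$, every sample whose first key is in $I$ takes a middle place in the first order.

Call a sample *central* if its first key is in $I$ and its first clock has $|\ln E_i|\le10$. This has probability at least $\zeta/2$. The positions of central samples lie in $\Delta_0+32$ fixed unit intervals.

Split the samples into ten groups of nearly equal size. If $c$ is small enough, then by the birthday bound each group contains, with probability $0.99$, two central samples in one unit interval. The second order reverses these ten disjoint pairs independently, each with probability at least $1/(1+e)>1/4$. Hence
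$$p(\rho')\le0.1+(3/4)^{10}+o(1)<1/3 .$$
By Lemma 9.1(c), $d(\mu[\rho_{a,\Delta_0}],\mathcal P)\ge10^{-2}$.

**An estimator cannot separate the two.** Suppose that an estimator uses $Q\le2^{c'n^2}$ samples. Let $T$ accept when the estimate is at most $2\cdot10^{-3}$, and apply Lemma 4.3 with $\eta=1/2000$. The pins of $\nu=\mu[\rho_{a,\Delta_1}]$ lie within $r=O(\log Q)$ of the three atoms of its spectrum. For small $c'$, we have $2r+2<\Delta_0\ln2$.

The size of $\Lambda$ is bounded in terms of $n$. So for large $N$ we can choose $a\ge n$, with $2^{a+\Delta_1+2}\le N$, such that neither a landmark nor the atom of $z$ is within $2r+3$ of the segment between the other two atoms.

Sliding the last atom to the left, together with its pins, shows that the spectrum of $\mu[\rho_{a,\Delta_0}]$ is a $(\Lambda,Z,1)$-stretch of $\sigma_\nu$. Lemma 4.3 gives $\nu'$ with $d(\nu',\mathcal P)\ge0.009$ and $\mathrm{acc}_T(\nu')\ge2/3-1/10$. But $T$ accepts such an input with probability at most $1/3$. ∎

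### 9.3 Lower bound for pairs of distributions

A property of pairs $(\mu,\tau)$ is label-invariant if it is preserved when one permutation is applied to both distributions. The distance between two pairs is the larger of the two total variation distances.

**Theorem 9.3.** *There is a label-invariant property of pairs that has an $\varepsilon$-test with $O(1/\varepsilon^2)$ samples for every $\varepsilon$, while estimating the distance to it within $10^{-3}$ requires $\Omega(\sqrt{\log\log N})$ samples.*

*Proof.* We use the construction of Section 9.1, but let the experiment also sample $\tau$ on subsets of $\Omega\setminus\{z\}$. Lemma 9.1(a) is unchanged. So is (c), provided that its hypothesis holds for every $\tau$.

Let $L=\lfloor\log_{10^4}N\rfloor-1$. For $1\le j\le L$, let $n_j=10^{4j}$ and $p_j=1/(Ln_j)$. The experiment picks a uniform $j$ and a set $S$ that contains each element other than $z$ independently with probability $2/n_j$. It draws $x$ from $\tau$ conditioned on $S$, rejecting on err. It then applies Lemma 7.1 to $\rho$, $x$ and $p_j$ with $\gamma=0.01$, and accepts if the output lies in $[0.49,0.51]$. This takes $O(1)$ samples.

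**A close pair.** Let $\rho$ have $L$ levels, the $j$th consisting of $n_j$ elements of mass $p_j$. Let $\tau$ give mass $1-10^{-3}$ to $z$ and be proportional to $\rho^2$ elsewhere.

The set $S$ meets level $j$ with probability at least $1-e^{-2}$. It meets an earlier level with probability below $10^{-3}$. The expected $\tau$-weight of the later levels in $S$ is below $10^{-3}$ times the weight of one element of level $j$. Also, level $j$ has $\mathrm{CDF}_\rho\ge0.01$ for all but a $0.01$ fraction of the indices. So the experiment accepts with probability above $1/2$, and $(\mu[\rho],\delta_z)$ is within $10^{-3}$ of the property.

**Far pairs.** Obtain $\tilde\rho$ from $\rho$ by choosing at least $99\%$ of the levels and replacing each chosen level $j$ by $n_j/100$ elements of mass $100p_j$. Let $\rho'$ be within $1/10$ of $\tilde\rho$, and let $m_j$ be the $\rho'$-mass of the elements with $\rho'(x)\in[0.9p_j,1.1p_j]$.

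Such an element either lies in level $j$ and that level was not chosen, or its masses under $\rho'$ and $\tilde\rho$ differ by a factor of at least $90$. Hence $\sum_jm_j\le0.12$. Unless Lemma 7.1 fails, acceptance requires $S$ to contain such an element. So for every $\tau$, the acceptance probability is at most
$$0.01+\frac1L\sum_j\frac2{n_j}\cdot\frac{m_j}{0.9p_j}\le0.01+\frac{2\cdot0.12}{0.9}<\frac13 .$$
Thus $(\mu[\tilde\rho],\delta_z)$ is at distance at least $10^{-2}$ from the property.

**Indistinguishability.** Given a $Q$-sample estimator, define an algorithm $T$ on a single distribution $\mu$. It draws $O(1)$ samples to find an element $z$ of mass above $0.8$, succeeding with probability $0.99$ if one exists. It runs the estimator on $(\mu,\delta_z)$ and accepts if the estimate is at most $2\cdot10^{-3}$.

Apply Lemma 4.3 to $T$ and $\nu=\mu[\rho]$ with $\eta=1/2000$. Then $|\Lambda\cup Z|\le2^{O(Q^2)}$. Consecutive levels are $\ln10^4>9$ apart, so each point of $\Lambda\cup Z$ is within $6$ of at most two levels. If $Q\le c\sqrt{\log\log N}$ for a small constant $c$, then $99\%$ of the levels are farther than $6$ from $\Lambda\cup Z$.

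Choose these levels to define $\tilde\rho$. Each moves by $\ln100<5$, so the spectrum of $\mu[\tilde\rho]$ is a stretch of $\sigma_\nu$, with $\varphi$ the identity. Lemma 4.3 gives $\nu'$ within $10^{-3}$ of a relabeling of $\mu[\tilde\rho]$, with $\mathrm{acc}_T(\nu')\ge2/3-0.11$. But the guarantee of the estimator gives $\mathrm{acc}_T(\nu')\le1/3+0.01$, a contradiction. ∎

## Bibliography

- [ACK18] J. Acharya, C. Canonne, G. Kamath. A chasm between identity and equivalence testing with conditional queries. *Theory of Computing*, 2018.
- [AFL25] T. Adar, E. Fischer, A. Levi. Optimal mass estimation in the conditional sampling model. arXiv:2503.12518.
- [AFNS09] N. Alon, E. Fischer, I. Newman, A. Shapira. A combinatorial characterization of the testable graph properties: it's all about regularity. *SIAM J. Comput.*, 2009.
- [BFLR20] O. Ben-Eliezer, E. Fischer, A. Levi, R. Rothblum. Hard properties with (very) short PCPPs and their applications. ITCS 2020.
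- [CCK24] D. Chakraborty, S. Chakraborty, G. Kumar. Tight lower bound on equivalence testing in conditional sampling model. SODA 2024.
- [CFG+22] S. Chakraborty, E. Fischer, A. Ghosh, G. Mishra, S. Sen. Exploring the gap between tolerant and non-tolerant distribution testing. arXiv:2110.09972.
- [CFG+24] S. Chakraborty, E. Fischer, A. Ghosh, A. Levi, G. Mishra, S. Sen. Testing vs estimation for index-invariant properties in the Huge Object model. arXiv:2412.02235.
- [CFGM16] S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. *SIAM J. Comput.*, 2016.
- [CRS15] C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. *SIAM J. Comput.*, 2015.
- [FF06] E. Fischer, L. Fortnow. Tolerant versus intolerant testing for Boolean properties. *Theory of Computing*, 2006.
- [FJO+15] M. Falahatgar, A. Jafarpour, A. Orlitsky, V. Pichapati, A. T. Suresh. Faster algorithms for testing under conditional sampling. COLT 2015.
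- [FN07] E. Fischer, I. Newman. Testing versus estimation of graph properties. *SIAM J. Comput.*, 2007.
- [GKS23] L. Gishboliner, N. Kushnir, A. Shapira. Testing versus estimation of graph properties, revisited. arXiv:2305.05487.
- [GS86] S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. STOC 1986.
- [Kam26] G. Kamath. Tight bounds for equivalence testing with non-adaptive conditional samples. arXiv:2610.11145.
- [Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- [Nar21] S. Narayanan. On distribution testing in the conditional sampling model. arXiv:2007.09895.
- [Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- [PRR06] M. Parnas, D. Ron, R. Rubinfeld. Tolerant property testing and distance approximation. *J. Comput. Syst. Sci.*, 2006.
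- [Val11] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.
- [VV11] G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC 2011.
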